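# The Price of Superset Labels: From log L to log log L and log\* L

Claude

*Autonomous unpublished manuscript*

## Abstract

In superset label learning (SLL), each training instance comes with a set of labels that contains its true label. The known sample bounds allow every subset of the $L$ labels to occur, and they carry a factor $\log L$. We ask what supersets cost when they come from a given family, such as intervals or labels with missing attributes. The *price* of a family is the worst-case ratio, over all hypothesis classes, between the sample complexities with supersets and with exact labels. For every family and every fixed ambiguity degree below one, we determine the price up to a factor polylogarithmic in the price itself. Every family of bounded VC-dimension has price $O(\log\log L)$. This is attained when each label is a pair and the annotator reports one component. Another natural family has price about $\log^* L$.

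## 1. Introduction

An annotator who cannot name the class of an object can often narrow it down to a set. Learning a multiclass classifier from such sets is the superset label learning problem. Liu and Dietterich (2014) proved that empirical risk minimization (ERM) solves it when no wrong label enters the set with probability above some $\gamma<1$, the *ambiguity degree*. Their bound multiplies the dimension of the hypothesis class by $\log L$.

Their model includes a *superset space* $\mathcal S$, which they take to be all nonempty sets of labels. Real annotators have a smaller vocabulary. They give an age range, or a node in a taxonomy, or the make of a car without its color. We ask how the cost of weak supervision depends on $\mathcal S$.

ERM cannot reveal this dependence, since it may pay a factor $\log L$ even with exact labels (Daniely & Shalev-Shwartz, 2014). We therefore compare the best SLL learner with the best fully supervised learner, and call the worst-case ratio of their sample sizes the *price* of $\mathcal S$.

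Our main result is that the price is governed by a quantity that involves neither instances nor hypotheses. Given a list of candidate labels, one superset lets us move the true label toward the front. The *descent time* $\Delta$ measures how many such steps lead from $L$ candidates down to one. For fixed $\gamma$, the price lies between $\Omega(\Delta)$ and $O(\Delta\log^3 2\Delta)$. A sharper argument removes the logarithms in the first four cases below.

| Superset space | Price |
|---|---|
| Intervals, or nodes of a taxonomy | $\Theta(1)$ |
| All sets of size at most $k$, with $\gamma>0$ | $\Theta(\log k)$ |
| $k$ attributes, some missing, $\gamma<1/k$ | $\Theta(1)$ |
| $k$ attributes, some missing, $\gamma\ge 1/k$ | $\Theta(\log\log L)$ |
| Any space of bounded VC-dimension | $O(\log\log L)$ |
| Hypercube edges, one endpoint reported, $\gamma=1/2$ | $(\log^* L)^{1+o(1)}$ |

Here $\gamma$ and the number of attributes are held fixed, and $\log^*$ is the iterated logarithm.

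## 2. Related Work

The ambiguity degree is due to Cour, Sapp, and Taskar (2011). Liu and Dietterich (2014) derived sample bounds from it, and Wang, Ning, and Roth (2020) extended the analysis to general indirect supervision. Both bounds contain the Natarajan dimension times $\log L$, whatever the superset space. Fotakis et al. (2021) give efficient algorithms for coarse labels. Hanneke et al. (2026b) study label sets in which every member is correct. We know of no earlier analysis of the price of a superset space.

With exact labels, learnability is characterized by the DS dimension (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). Hanneke et al. (2026a) and Pabbaraju (2026) recently obtained the sharp combinatorial bounds that we use.

Our upper bound borrows compression by boosting (David et al., 2016), enumeration followed by validation (Hopkins et al., 2022), and the reduction of label spaces through lists and multiplicative weights (Brukhim et al., 2022; Cohen et al., 2025). Our lower bound adapts the leftover hash lemma (Impagliazzo et al., 1989) and soft covering (Wyner, 1975). As in the examples of Daniely and Shalev-Shwartz, labels in our hard class encode other labels. The class also resembles a leakage-resilient secret sharing scheme (Benhamouda et al., 2018; Nielsen & Simkin, 2020). Measuring uncertainty by the number of guesses goes back to Massey (1994).

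## 3. Superset Label Learning with a General Superset Space

Let $\mathcal X$ be countable, let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$, and fix $\mathcal S\subseteq2^{\mathcal Y}$ and $\gamma\in[0,1)$. We write $\log$ for the binary logarithm. In this section all hidden constants are absolute.

A distribution over $s\in\mathcal S$ is *admissible for $y$* if $\Pr(y\in s)=1$ and $\Pr(\ell\in s)\le\gamma$ for every $\ell\ne y$. We assume that every label has an admissible distribution. Mixtures of distributions admissible for $y$ are admissible for $y$.

An SLL problem for $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ consists of a distribution on $\mathcal X$, a target $h\in\mathcal H$, and, for each $x$, a distribution admissible for $h(x)$. All three are unknown. The learner sees independent pairs $(x,s)$ and may output any classifier $f$. Its error is $Err(f)=\Pr(f(x)\neq h(x))$. Let $n(\mathcal H,\epsilon,\delta)$ be the least sample size with which some learner attains error at most $\epsilon$, with probability at least $1-\delta$, on every such problem.

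A nonempty set of labelings of $d$ instances is a *pseudo-cube* if, for each labeling and each instance, another labeling in the set differs from it at that instance only. The *DS dimension* $d_{\mathcal H}$ is the largest $d$ for which $\mathcal H$ realizes a pseudo-cube. With exact labels, the sample complexity at constant accuracy is $\Theta(d_{\mathcal H})$ (Pabbaraju, 2026). We therefore define

$$\mathrm{Price}(\mathcal S,\gamma)=\sup_{\mathcal X,\ \mathcal H:\ 1\le d_{\mathcal H}<\infty}\frac{n(\mathcal H,1/4,1/4)}{d_{\mathcal H}}.$$

We use two published results.

**Fact A** (Pabbaraju, 2026). *The one-inclusion rule $\Pi$ maps sets of labeled examples to classifiers, and makes at most $d_{\mathcal H}$ leave-one-out mistakes on every sample labeled by a member of $\mathcal H$.*

We extend $\Pi$ arbitrarily to other samples.

**Fact B** (Hanneke et al., 2026a). *A subset of $\{1,\dots,k\}^n$ with DS dimension $d$ has at most $\sum_{i\le d}\binom ni(k-1)^i$ elements.*

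### 3.1. The descent time

A *trial* consists of a set $A\subseteq\mathcal Y$ with $|A|\ge2$, a prior $\pi$ on $A$, and an admissible distribution for each label in $A$. Draw $y\sim\pi$ and then its superset $s$. Sort $A$ by decreasing posterior $\pi(\cdot\mid s)$, and let $R$ be the position of $y$. Among all orders based on $s$, this one minimizes the mean of every nondecreasing function of the position.

Put $a=\log|A|$ and $r=\log R$. Then

$$R\le1/\pi(y\mid s),\qquad E[a-r]\ge1/2. \tag{1}$$

The second inequality holds because a uniformly random order already satisfies it.

A *gauge* is a bounded, continuous, concave, nondecreasing function $F$ on $[0,\infty)$ with $F(0)=0$. Its *height* is $\|F\|=\sup F$. Its drop in a trial is

$$\mathrm{drop}(F)=E[F(a)-F(r)].$$

A *potential* is a gauge whose drop is at least 1 in every trial. The **descent time** is

$$\Delta(\mathcal S,\gamma)=\inf\{\|F\|:F\text{ is a potential}\}.$$

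Every potential has $F(1)\ge1$, and $2\min(t,\log L)$ is a potential by (1). Hence $1\le\Delta\le2\log L$.

**Theorem 3.1** *Every class of DS dimension $d\ge 1$ satisfies, for all $\epsilon,\delta\in(0,1)$,*

$$n(\mathcal H,\epsilon,\delta)=O\!\left(\frac{d\,\Delta}{(1-\gamma)\epsilon}\,\log^3\frac{2\Delta}{(1-\gamma)\epsilon}\,\log\frac2\delta\right).$$

*Conversely, $\mathrm{Price}(\mathcal S,\gamma)\ge\Delta/6000$.*

The next two subsections prove the two parts.

### 3.2. The upper bound

It suffices to produce a short collection of classifiers, one of which is good. Put $\epsilon'=(1-\gamma)\epsilon/4$.

**Lemma 3.2** *Suppose that from $n$ examples one can compute at most $2^B$ classifiers, $B\ge1$, which with probability at least $1/4$ include one of error at most $\epsilon'$. Then $n(\mathcal H,\epsilon,\delta)=O((n+B/\epsilon')\log(2/\delta))$.*

**Proof** Repeat the construction $O(\log(2/\delta))$ times. On $O((B+\log(2/\delta))/\epsilon')$ new examples, select the classifier with the fewest superset errors $f(x)\notin s$. By Chernoff and union bounds, it has $\Pr(f(x)\notin s)\le4\epsilon'$ with probability at least $1-\delta$. Admissibility gives $\Pr(f(x)\notin s)\ge(1-\gamma)Err(f)$. ∎

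Draw a *pool* of $n\ge2d$ examples, attach an independent random seed to each, and put $\omega=\log(n/d)$. A *decoder* sees the instances, supersets and seeds, and turns a binary message into a classifier. The learner runs the decoder on all short messages.

To show that a good message exists, we let a *helper* write it. The helper knows the SLL problem and all pairs $(x_i,y_i)$. It sees $s_i$ and the seed of example $i$ only when it chooses to *read* that example. The *history* is everything the helper has seen, including its own coins. On the helper's message, the decoder's state will be a function of the history. Given the history, the unread supersets and seeds are independent and have their original distributions.

The Shannon code for independent inclusion with probability $d/n$ names any $z$ pool examples in at most $z\omega+2d+1$ bits.

A *shortlist* for example $i$ is a set of labels that the decoder computes from its state, $s_i$ and the seed. The next lemma is the last step of the protocol.

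**Lemma 3.3** *Let $P$ be a set of unread examples, determined by the history. Suppose each has a shortlist of at most $2^\sigma$ labels that contains its true label with conditional probability at least $1/M$. Then, with probability at least $3/4$, a further $O(d\omega(\omega+\sigma))$ bits describe a classifier with error $O((n-|P|+Md\omega^2)/n)$.*

**Proof** The helper reads $P$ and randomly thins the examples whose shortlists are correct. This gives a set $T$ that contains each member of $P$ independently with probability $1/M$.

By Fact A, for every distribution on $T$, the rule $\Pi$ has error at most $1/3$ when trained on some subset of size at most $3d$. By the minimax theorem, some distribution on such subsets is correct at each point of $T$ with probability at least $2/3$. By Hoeffding's inequality, there are $k=\lceil18\omega\rceil$ subsets whose plurality vote $f$ errs on at most $ne^{-k/18}\le d$ points of $T$. The helper names these subsets and gives their labels as positions in the shortlists.

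Let $\mathcal G$ index all such votes over $k$ subsets of the pool with their true labels. Then $\ln|\mathcal G|=O(d\omega^2)$. If $X\sim\mathrm{Bin}(N,p)$, Markov's inequality for $2^{-X}$ shows that

$$Np\le2X+2\ln(8|\mathcal G|)$$

except with probability $1/(8|\mathcal G|)$. We apply this twice to every vote in $\mathcal G$.

First, given the history, let $X$ count the vote's errors on $T$. It follows that $f$ has $O(Md\omega^2)$ errors on $P$. Second, over the draw of the pool, let $X$ count its errors outside its own training sets, where $N\ge n-3dk$. This gives the bound on $Err(f)$. ∎

To shrink the shortlists we use randomized *ordering rules*, one for each nonempty $A\subseteq\mathcal Y$. Each orders $A$ using a superset and a seed. Write $r_A(\ell)$ for the logarithm of the position of $\ell$. Assume, for some $D\ge1$, that

$$E[m-r_A(y)]\ge m/D \tag{2}$$

for all $y\in A$, all distributions admissible for $y$, and all $m\ge\max(1,\log|A|)$.

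A *scan at scale $\tau$* takes $N$ classifiers, called experts, and a set $O$ of pool examples. Each expert starts with weight $1/N$. Put

$$m_z=\frac\tau2\Big(1+\frac1{4D}\Big)^z,\qquad z=0,1,\dots$$

The decoder visits the examples in order. At example $i$, let $q(\ell)$ be the total weight of the experts that predict $\ell$. Define $A_z=\{\ell:q(\ell)\ge2^{-m_z}\}$, and for $q(\ell)>0$ let $z(\ell)$ be the least $z$ with $\ell\in A_z$. If $i\in O$, the decoder rescales the experts that predict $\ell$ so that their total weight becomes

$$q'(\ell)=\frac{2^{-r_{A_z}(\ell)}}{4(z+1)^2m_z},\qquad z=z(\ell).$$

If $i\notin O$, the weights do not change.

**Lemma 3.4** *Let $\tau\ge C_1D\log(2D)$ for a large absolute constant $C_1$. Then always $|A_z|\le2^{m_z}$. Fix an expert $f$. For an unread example $i$ on which $f$ is correct, put $z=z(y_i)$ and*

$$G_i=E[m_z-r_{A_z}(y_i)\mid\text{history}].$$

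*Suppose the helper puts only such examples with $z\ge1$ into $O$, deciding on each before reading it. Then $E\sum_{i\in O}G_i\le2\log N$.*

**Proof** While the total weight is at most 1, we have $|A_z|\le2^{m_z}$. The reciprocal positions in $A_z$ then sum to at most $2m_z$. So $\sum_\ell q'(\ell)\le\sum_z\frac1{2(z+1)^2}<1$, and the total weight stays at most 1.

Let $i\in O$ and $m=m_z$. Since $z\ge1$, we have $q(y_i)<2^{-m(1-1/(4D))}$. The condition on $\tau$ gives $z+1\le m$ and $\log(4m^3)\le m/(4D)$. The log-weight of $f$ therefore increases by at least

$$m-r_{A_z}(y_i)-\frac m{2D}.$$

By (2), this has conditional mean at least $G_i/2$. The log-weight starts at $-\log N$ and never exceeds 0. ∎

A potential may drop through frequent small steps or through rare large ones. The next lemma gives one schedule that handles both. Fix a power of two $\tau_0\ge1$, and call the powers of two $\tau\ge\tau_0$ *scales*.

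**Lemma 3.5** *Let $F$ be a potential of height $D$. There are a set $\mathcal T\ni\tau_0$ of at most $8D$ scales and numbers $M_\tau\ge1$, with*

$$\max_{\tau\in\mathcal T}M_\tau=O(D\log2D),\qquad\sum_{\tau\in\mathcal T}M_\tau=O(D\log^22D),$$

*that have the following property. If $\sigma$ is a scale and a random variable $r\ge0$ satisfies $E(F(\sigma)-F(r))_+\ge1/2$, then $\Pr(r\le\tau)\ge1/M_\tau$ for some $\tau\in\mathcal T$ with $\tau\le\sigma$.*

**Proof** For each integer $1\le t<8D$, let $\tau(t)$ be the least scale with $F(\tau(t))\ge t/8$, and let $v(t)$ be the largest power of two dividing $t$. Let $\mathcal T$ consist of the scales $\tau(t)$, noting that $\tau(1)=\tau_0$. Put

$$H=1+\ln(8D),\qquad M_\tau=\max\{Hv(t):\tau(t)=\tau\}.$$

The size bounds follow from $\sum_tv(t)=O(D\log2D)$.

Let $j=\lceil8F(\sigma)\rceil-1$ and $p_t=\Pr(F(r)<t/8)$. The hypothesis gives $\sum_{g=1}^jp_g\ge3$. If the conclusion fails, then $p_t<1/(Hv(t))$ for all $t\le j$. Each interval $[g,j]$ contains a $t$ with $v(t)>(j-g+1)/2$. Hence $p_g\le p_t<2/(H(j-g+1))$. These bounds sum to at most 2, a contradiction. ∎

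**Proof of Theorem 3.1, upper bound.** Take a potential $F$ of height $D\le2\Delta$. The trials on a fixed set $A$ form a compact convex set of joint distributions. By the minimax theorem, there are ordering rules with

$$E[F(m)-F(r_A(y))]\ge1 \tag{3}$$

under the same quantifiers as in (2). For $|A|=1$ this follows from $F(1)\ge1$. Concavity gives $F(m)-F(r)\le D(m-r)/m$, so (2) holds too.

Let $n=\lceil C_2(dD/\epsilon')\log^3(2D/\epsilon')\rceil$ for a large constant $C_2$. Then $\omega\ge\log 2D$. Let $\tau_0$ be the least power of two above $C_1D\omega$, and put

$$N_\tau=1+F(\tau/2)-F(\tau/4).$$

We have $\sum_{\mathcal T}N_\tau\le9D$, and $F$ has slope at most $4N_\tau/\tau$ beyond $\tau/2$.

For each example $i$, the decoder keeps a growing collection $\mathcal L_i$ of label sets, initially $\{\mathcal Y\}$. The shortlist $B_i(\tau)$ is the union, over $A\in\mathcal L_i$, of the first $2^\tau$ labels of $A$. The helper *assigns* each example to a scale $\tau\in\mathcal T$ such that

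$$\Pr(y_i\in B_i(\tau)\mid\text{history})\ge1/M_\tau.$$

This is possible initially by (3) and Lemma 3.5. An assignment remains valid while the example is unread.

The scales $\tau>\tau_0$ of $\mathcal T$ are processed in decreasing order. Let $P$ denote the unread examples currently assigned to $\tau$. While $|P|>2dM_\tau$, and at most $\lceil\omega\rceil$ times, the following round is performed.

1. Put $\theta=2d/|P|$. The helper reads each $i\in P$ independently with probability $\theta/\Pr(y_i\in B_i(\tau)\mid\text{history})$. It sends the set $T$ of those just read that have $y_i\in B_i(\tau)$.
2. The decoder forms one expert for each labeling of $T$ from these shortlists, by applying $\Pi$. Let $f$ be the expert given by the true labels.
3. The decoder scans at scale $\tau$. An unread $i\in P$ is put into $O$, and read, if $f(x_i)=y_i$, $z(y_i)\ge1$ and $G_i\ge\tau/(8N_\tau)$. The helper sends $O$.
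4. For every $i$, the decoder adds to $\mathcal L_i$ the sets $A_z$ with $m_z\le D\tau$ that it formed at $i$. The helper reassigns to smaller scales all unread $i\in P$ with $f(x_i)=y_i$.

After these rounds, the rest of $P$ is abandoned.

*Step 4 is possible.* Consider such an $i$. Put $z=z(y_i)$, $m=m_z$ and $r=r_{A_z}(y_i)$. We claim that $A_z\in\mathcal L_i$ and $E(F(\tau/2)-F(r))_+\ge1/2$. For $z=0$ this follows from (3). For $z\ge1$ we have $G_i<\tau/(8N_\tau)$, so (2) gives $m\le D\tau$. Moreover,

$$1\le E[F(m)-F(r)]\le\frac{4N_\tau}\tau G_i+E(F(\tau/2)-F(r))_+,$$

and the first term on the right is below $1/2$. Lemma 3.5 with $\sigma=\tau/2$ supplies the new scale.

*Cost of a round.* There are $O(D\omega)$ rounds, and each adds $O(D\log2D)$ sets to $\mathcal L_i$. So $|\mathcal L_i|\le2^{\tau_0}$ and $|B_i(\tau)|\le2^{2\tau}$. In expectation, step 1 reads at most $2dM_\tau$ examples, and $E|T|=2d$. There are at most $2^{2\tau|T|}$ experts, so Lemma 3.4 gives $E|O|\le64dN_\tau$.

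*Progress in a round.* The set $T$ contains each member of $P$ independently with probability $\theta$. By Fact A, the expected number of errors of $f$ on $P\setminus T$ is

$$\frac{1-\theta}\theta\,E[\text{leave-one-out mistakes on }T]\le\frac d\theta=\frac{|P|}2.$$

Only such examples stay in $P$. Hence at most $2dM_\tau+d$ examples are abandoned at scale $\tau$, in expectation.

Summing over all rounds, the expected number of read or abandoned examples is $O(dD\omega^3)$, and the expected message length is $O(dD\omega^2)$. With probability at least $3/4$, both are at most eight times these bounds. All other examples are now assigned to $\tau_0$, and we apply Lemma 3.3 with $M=M_{\tau_0}$ and $\sigma=2\tau_0$.

Thus, with probability at least $1/2$, a message of $O(dD\omega^2)$ bits yields error $O(dD\omega^3/n)$. This is at most $\epsilon'$ when $C_2$ is large. Lemma 3.2 finishes the proof. ∎

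### 3.3. The lower bound

One sequence of classes is hard for all superset spaces. Put $K=\lceil\log L\rceil$. A *code* $\rho$ is a full binary tree of depth at most $K$ with distinct labels on its leaves. For $b\in\mathbb F_2^K$, let $\rho(b)$ be the label reached by following the bits of $b$.

An instance is a pair $(\rho,g)$ with $g\in\mathbb F_2^d$. The class $\mathcal H_d$ consists of

$$h_W(\rho,g)=\rho(Wg),\qquad W\in\mathbb F_2^{K\times d}.$$

**Lemma 3.6** *The class $\mathcal H_d$ has DS dimension $d$.*

**Proof** Unit vectors and a code with two leaves give a cube of dimension $d$. Among any $d+1$ instances, some nonempty set $I$ has $\sum_{j\in I}g_j=0$. Given a labeling by $h_W$, choose $i\in I$ whose leaf has the least depth, say $k$. The other labels determine the first $k$ bits of $Wg_j$ for all $j\in I\setminus\{i\}$. They therefore determine the first $k$ bits of $Wg_i$, and so the label at $i$. Hence there is no pseudo-cube on these instances. ∎

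Call a trial *dyadic* if every label in the support of $\pi$ has mass $2^{-\lambda(\ell)}$ for an integer $\lambda(\ell)\le a$.

**Lemma 3.7** *There is a distribution $\mu$ on finitely many dyadic trials such that $E_\mu\,\mathrm{drop}(\Psi)\le16\|\Psi\|/\Delta$ for every gauge $\Psi$.*

**Proof** Let $\psi_\tau(t)=\min(t/\tau,1)$. Some finite mixture of trials has mean $\mathrm{drop}(\psi_\tau)<2/\Delta$ for all $\tau\in\{1,\dots,K\}$. Otherwise, a separating hyperplane gives a convex combination of these $\psi_\tau$ with drop at least $2/\Delta$ in every trial. Rescaling it gives a potential of height $\Delta/2$, which is impossible.

For real $\tau$, the drop of $\psi_\tau$ equals that of $\psi_1$ if $\tau\le1$. It is at most twice that of $\psi_{\lceil\tau\rceil}$ if $1\le\tau\le K$, and at most that of $\psi_K$ if $\tau\ge K$. Every gauge $\Psi$ is $\|\Psi\|$ times a mixture of the $\psi_\tau$. So its mean drop is at most $4\|\Psi\|/\Delta$.

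It remains to make each trial dyadic. The labels with $\pi(\ell)\ge1/(2|A|)$ carry at least half the mass. Round each of their masses to the power of two in $[2\pi(\ell),4\pi(\ell))$, capped at 1. In decreasing order, some initial segment of these numbers sums to exactly 1. It defines a dyadic prior $\pi'\le4\pi$ on $A$.

For every order of $A$, the quantity $\Psi(a)-\Psi(r)$ is nonnegative, so its mean grows by a factor of at most 4. The same then holds for the best order. ∎

For a dyadic trial, put $p_i=\pi(\lambda\ge i)$ and $N_i=2^ip_i$. Build a *random code* from the root down. There are $N_i$ nodes at depth $i$. Place the labels with $\lambda(\ell)=i$ on uniformly random distinct nodes among these, and give two children to each of the other nodes.

The label $\rho(b)$ has distribution $\pi$, both for fixed $\rho$ and uniform $b$, and for fixed $b$ and random $\rho$. The next lemma is a leftover hash lemma for these codes.

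**Lemma 3.8** *In a dyadic trial, let $\rho$ be the random code, let $b$ be uniform, and let $s$ be a superset of $y=\rho(b)$. For each $c\ge1$ there is a gauge $\Psi_c$, independent of the trial and of height at most $2c$, such that every linear map $\Lambda$ of rank $c$ satisfies*

$$I(\Lambda b;s\mid\rho)\le84\,\mathrm{drop}(\Psi_c).$$

**Proof** We may assume that $\pi$ is not a point mass.

*A pair estimate.* Fix strings $b,b'$ that first differ at position $j$, and labels $y\ne\ell$. Put $i=\min(\lambda(y),\lambda(\ell))$. The strings can reach $y$ and $\ell$ only if $j\le i$. They both reach depth $j$ with probability $p_j$, and are then at different nodes.

Leaves are placed without replacement. So at each depth from $j$ to $i-1$, the chance that both strings continue is at most the product of their separate chances. At depth $i$, the chance of the two required outcomes is $N_i/(N_i-1)$ times the product. As $N_i\ge2$,

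$$\Pr(\rho(b')=\ell\mid\rho(b)=y)\le\frac{\mathbb I(j\le\lambda(y))}{p_j}\,\pi(\ell)\Big(1+\frac2{N_{\lambda(y)}}+\frac2{N_{\lambda(\ell)}}\Big), \tag{4}$$

where the right side is read as 0 if $j>\lambda(y)$.

*The information.* Let $\xi$ be uniform on $\ker\Lambda$, and let $j$ be its first nonzero position, with $j=\infty$ if $\xi=0$. Then $I(\Lambda b;s\mid\rho)=E\log\Phi$, where

$$\Phi=E_\xi\,\frac{\pi(\rho(b+\xi)\mid s)}{\pi(\rho(b+\xi))}.$$

The event $\rho(b+\xi)=y$ means $j>\lambda(y)$, which has probability at most $\min(1,2^{c-\lambda(y)})$. Together with (4), this gives

$$E[\Phi\mid y,s]\le w+U_1U_2\le(w+U_1)U_2,$$

where

$$w=2^{\min(c,\lambda(y))}\pi(y\mid s),\qquad U_1=E_\xi\frac{\mathbb I(j\le\lambda(y))}{p_j},\qquad U_2=1+\frac2{N_{\lambda(y)}}+\sum_\ell\frac{2\pi(\ell\mid s)}{N_{\lambda(\ell)}}.$$

Since $U_1\ge 0$ and $EU_1\le1$,

$$E\ln(w+U_1)\le E\ln(1+w)+E\frac{U_1-1}{1+w}\le E\ln(1+w)+E\frac w{1+w}\le2E\ln(1+w).$$

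Next, $E\ln U_2\le4E[1/N_{\lambda(y)}]$. Using $\pi(\lambda=i)/p_i\le\pi(\lambda\le i)$ and then Jensen's inequality,

$$E\frac1{N_{\lambda(y)}}\le\sum_i2^{-i}\pi(\lambda\le i)=2E\,\pi(y)\le2E\,\pi(y\mid s)\le2E\log(1+w).$$

Jensen's inequality given $(y,s)$, followed by (1), now yields

$$I(\Lambda b;s\mid\rho)\le14\,E\log(1+w)\le14\,E\log\big(1+2^{\min(c,a)-r}\big). \tag{5}$$

*The gauge.* Let $\phi(t)=\log(1+2^{c-t})$, which is convex and decreasing, and put $\Psi_c=\phi(0)-\phi$.

If $a\ge c$, the last expectation in (5) is $E\phi(r)$. By (1), $E\phi(r)\ge\phi(a-\frac12)\ge\frac54\phi(a)$. Hence $E\phi(r)\le5\,\mathrm{drop}(\Psi_c)$.

If $a<c$, that expectation is at most $1+E[a-r]\le3E[a-r]$. This is at most $6\,\mathrm{drop}(\Psi_c)$, because $\Psi_c$ has slope at least $1/2$ on $[0,c]$. ∎

**Lemma 3.9** *Let $u$ be drawn from a distribution on finitely many dyadic trials, and let $\beta>0$. Suppose that $E\max_\ell\pi_u(\ell)\le1/2$, and that $I(\Lambda b;s\mid u,\rho)\le\beta\operatorname{rank}\Lambda$ for all linear $\Lambda$. Then $n(\mathcal H_d,1/4,1/4)>d/(2\beta)$ for all large $d$.*

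**Proof** Put $n=\lfloor d/(2\beta)\rfloor$ and draw $W$ uniformly. For $t=0,\dots,n$, independently draw a trial $u_t$, its random code $\rho_t$, and a uniform $g_t$. Put $b_t=Wg_t$. For $t\ge1$, let $s_t$ be a superset of $\rho_t(b_t)$ drawn as in trial $u_t$. Example 0 is the test example, and $s_0$ denotes its true label. For each fixed $W$, the training examples come from a valid SLL problem.

Let $\mathsf P$ be the distribution of $(u_t,\rho_t,g_t,s_t)_{t=0}^n$. Let $\mathsf Q$ be its distribution when the $b_t$ are replaced by independent uniform strings. Under $\mathsf Q$, every prediction of $s_0$ from the other variables is wrong with probability at least $1/2$. A learner with $\epsilon=\delta=1/4$ is wrong with probability at most $7/16$ under $\mathsf P$. So it suffices to show that the total variation distance tends to 0 as $d\to\infty$.

The likelihood ratio $d\mathsf P/d\mathsf Q$ is

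$$Z=E_{W'}\prod_{t=0}^ne_t(W'g_t),\qquad e_t(b')=\frac{\Pr(s_t\mid u_t,\text{ label }\rho_t(b'))}{\Pr(s_t\mid u_t)},$$

where $W'$ is uniform. Each $e_t$ has average 1 over $b'$, so $e_t\le2^K$.

With probability $1-o(1)$, $W$ has rank $K$. Given such a $W$, the $b_t$ are independent and uniform. For each $W'$, let $V=\{(Wg,W'g):g\in\mathbb F_2^d\}$, and write $\dim V=2K-c$. Exposing the rows of $W'$ one at a time shows that each value $c\ge1$ has probability at most $2^K2^{c(2K-d)}$.

Let $\mathcal F$ denote $W$ together with all $(u_t,\rho_t,b_t,s_t)$. Given $\mathcal F$ and $W'$, the strings $W'g_t$ are independent and uniform on the sets

$$V(b_t)=\{b':(b_t,b')\in V\}.$$

These are cosets of a subspace of codimension $c$. The map $\Lambda:b\mapsto V(b)$ into the quotient space is linear, with rank at most $c$. Let $\Phi_t^V$ be the average of $e_t$ over $V(b_t)$. If $c=0$, then $\Phi_t^V=1$.

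For $t\ge1$, the product $\Phi_t^V\Pr(s_t\mid u_t)$ is a probability distribution in $s_t$ that depends only on $(u_t,\rho_t,\Lambda b_t)$. Gibbs' inequality gives

$$E\log\Phi_t^V\le I(\Lambda b;s\mid u,\rho)\le\beta c.$$

The number of possible $V$ is bounded independently of $d$. By the law of large numbers, there is an $\mathcal F$-measurable event $\mathcal E$ of probability $1-o(1)$ on which $W$ has rank $K$ and $\sum_{t=1}^n\log\Phi_t^V\le3cd/4$ for all $V$. On $\mathcal E$,

$$E[Z\mid\mathcal F]\le1+\sum_{c=1}^K2^{2K}2^{c(2K-d/4)}=1+o(1).$$

Also $E_{\mathsf P}[1/Z]\le1$. Hence $E_{\mathsf P}[(Z+1/Z-2)\mathbb I(\mathcal E)]=o(1)$, and $Z\to1$ in probability. The total variation distance $E_{\mathsf P}(1-1/Z)_+$ therefore tends to 0. ∎

**Proof of Theorem 3.1, lower bound.** Suppose $\Delta\ge32$, and draw $u$ from the distribution of Lemma 3.7. Then

$$E\max_\ell\pi_u(\ell)\le\Pr(R=1)=E\,\mathrm{drop}(\psi_1)\le1/2.$$

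By Lemma 3.8, we may apply Lemma 3.9 with $\beta=84\cdot16\cdot2/\Delta$. By Lemma 3.6, the price is at least $\Delta/5376$.

If $\Delta<32$, use a single trial that is uniform on two labels. Then $\beta=1$ is valid, and the price is at least $1/2$. ∎

## 4. Superset Label Learning with Structured Superset Spaces

In this section, hidden constants may depend on $\gamma$ and on the other parameters held fixed, but not on $L$ or $\mathcal H$.

### 4.1. The repeated annotation condition

Say that $\mathcal S$ is *$t$-resolving* if, for every label $y$, the intersection of $t$ independent supersets from any distribution admissible for $y$ equals $\{y\}$ with probability at least $1/2$. This is only a condition on $\mathcal S$ and $\gamma$. The learner still receives one superset per example.

**Theorem 4.1** *For fixed $t$ and $\gamma<1$, every $t$-resolving superset space has price $O(\log\log2L)$. In particular, this holds for all superset spaces of bounded VC-dimension.*

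**Proof** In a trial, draw $s_1,\dots,s_t$ independently given $y$. Then $H(y\mid s_1,\dots,s_t)\le a/2$. Conditional independence gives $I(y;s_1,\dots,s_t)\le tI(y;s)$. By (1),

$$E\,r\le H(y\mid s)\le H(y)-\frac{H(y)-a/2}t\le\Big(1-\frac1{2t}\Big)a.$$

The minimax theorem gives ordering rules that satisfy (2) with $D=2t$.

Put $J=\lceil\log\log2L\rceil$. Take two independent pools, each of size $n=CdJ$ for a large integer $C$. Let $\tau_0$ be the least power of two above $C_1D\log(2D)+\omega+2$.

*First pool.* We maintain a set of unread *live* examples, known to the decoder. Each has a known list of at most $2^\tau$ labels that contains its true label. Initially all examples are live, all lists are $\mathcal Y$, and $\tau$ is the least scale that is at least $\log L$.

While $\tau>\tau_0$, take one expert for each labeling of the live examples by $\mathcal H$ that respects the lists. By Fact B there are at most $2^{d(\omega+2+\tau)}\le2^{2d\tau}$ experts, and one of them is correct on all live examples. Scan at scale $\tau$, and put every live example with $z(y_i)\ge1$ into $O$.

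These examples have $G_i\ge\tau/(2D)$, so Lemma 3.4 gives $E|O|\le8dD$. The helper sends $O$, and its members cease to be live. Every other live example has its label in $A_0$, which has size at most $2^{\tau/2}$. So we may halve $\tau$.

After at most $J$ scans, apply Lemma 3.3 with $M=1$. With probability at least $1/2$, a message of length $O(dJ\omega+d\omega^2)$ gives a classifier $f^*$ of error $O((J+\omega^2)/(CJ))$. Since $\omega=\log(CJ)$, this error is an arbitrarily small constant when $C$ is large. Enumerating the messages gives at most $2^{B_1}$ classifiers, where $B_1=O(dJ\omega+d\omega^2)$.

*Second pool.* We use this pool to shorten the message. The helper spends $n$ bits to remove the examples that $f^*$ misclassifies. The first scan uses all the classifiers from the first pool as experts, at the least scale $\tau\ge\max(2\tau_0,B_1/d)$. There are at most $2^{d\tau}$ of them, so again $E|O|\le8dD$. We then continue as before.

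Only $O(\log(2J\omega))$ scans are needed now. For fixed $C$, the whole second message has length

$$n+O(d\log^22J)=O(dJ).$$

With conditional probability at least $1/2$, such a message gives error $O(Err(f^*)+(J+\omega^2)/(CJ))$. For large $C$ this is at most $(1-\gamma)/16$. Lemma 3.2 then gives $n(\mathcal H,1/4,1/4)=O(dJ)$.

*Bounded VC-dimension.* Suppose $\mathcal S$ has VC-dimension $v$. The sets $\{s:\ell\notin s\}$, for $\ell\ne y$, form a family of VC-dimension below $2^{v+1}$ (Assouad, 1983). Each has probability at least $1-\gamma$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), a sample of size $t=t(v,\gamma)$ meets all of them with probability at least $1/2$. So $\mathcal S$ is $t$-resolving. ∎

### 4.2. Prices of concrete superset spaces

Lower bounds on $\Delta$ come from chains of trials.

**Lemma 4.2** *Suppose there are $J$ trials such that the $j$-th has $\log|A|=a_j$ and all posterior probabilities at most $2^{-k_j}$. If $a_{j+1}\le k_j$ and $k_{j+1}\le k_j-1$ for all $j<J$, then $\Delta\ge J/3$.*

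**Proof** In trial $j$, $\Pr(r_j\le t)\le\min(1,2^{t-k_j})$. For each $t$, at most one $j$ has $k_j\le t<a_j$, and the bounds for those $j$ with $k_j>t$ sum to at most 2. So every potential satisfies

$$J\le\int\sum_j\Pr(r_j\le t<a_j)\,dF(t)\le3\|F\|.\qquad∎$$

**Theorem 4.3** *Fix $\gamma\in(0,1)$.*

*(a) The space of all intervals has price $\Theta(1)$. So does the space of all nodes of a taxonomy whose leaves are the labels.*

*(b) The space of all sets of size at most $k$, for $2\le k\le L$, has price $\Theta(\log k)$.*

*(c) Fix $k\ge2$ and let $\mathcal Y=\{1,\dots,q\}^k$. Let a superset specify some of the $k$ attributes and leave the others free. The price is $\Theta(1)$ if $\gamma<1/k$, and $\Theta(\log\log L)$ if $\gamma\ge1/k$.*

*(d) Let the labels be the edges of a hypercube of dimension at least 2, let a superset be the set of edges at a vertex, and let $\gamma=1/2$. Then $\Delta=\Theta(\log^*L)$, so the price is $(\log^*L)^{1+o(1)}$.*

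**Proof** Every price is $\Omega(1)$ by Theorem 3.1. We also use the following consequence of Lemmas 3.2 and 3.3 with $n=O(d)$. If some shortlist of size at most $k$, computed from $s$ alone, contains $y$ with probability bounded below by a positive constant, then the price is $O(\log2k)$.

(a) The left endpoint of $s$ is $y$ unless $y-1\in s$, which has probability at most $\gamma$. The nodes of a taxonomy are intervals in a suitable order of the leaves.

(b) For the upper bound, use $s$ as the shortlist. For the lower bound, let $y$ be uniform on $N$ labels, $2\le N\le k$, and add $\lfloor\gamma(N-1)\rfloor$ random other labels from the same set. This is admissible, and all posteriors are at most $2/(\gamma N)$. Iterating $N\mapsto\lfloor\gamma N/2\rfloor$ gives $\Omega(\log k)$ trials for Lemma 4.2.

(c) Admissibility means that each attribute is missing with probability at most $\gamma$. If $\gamma<1/k$, then $s=\{y\}$ with probability at least $1-k\gamma$.

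For every $\gamma$, the space is $t$-resolving once $k\gamma^t\le1/2$, so Theorem 4.1 applies. If $\gamma\ge1/k$, let $y$ be uniform on $\{1,\dots,N\}^k$ and hide one uniformly random attribute. All posteriors are at most $1/N$. Iterating $N\mapsto\lfloor N^{1/k}\rfloor$ gives $\Omega(\log\log L)$ trials for Lemma 4.2.

(d) Admissibility forces each endpoint to be reported with probability $1/2$. A uniform edge of an $N$-dimensional subcube gives $a\le2N$ and posteriors at most $1/N$. Iterating $N\mapsto\lfloor\frac12\log N\rfloor$ in Lemma 4.2 gives $\Delta=\Omega(\log^*L)$.

Conversely, a subgraph of the hypercube with minimum degree $j$ has at least $2^j$ vertices. By repeatedly deleting a vertex of least degree, we can therefore orient any edge set $A$ with out-degrees at most $a+1$. The reported endpoint is the tail of $y$ with probability $1/2$. So every trial has $\Pr(r\le\log(a+1))\ge1/2$.

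Put $t_0=8$ and $t_{j+1}=2^{t_j/2}-1$, and define

$$F(t)=2\min(t,8)+4\sum_{j:\,t_j<\log L}\min(t/t_j,1).$$

If $a\le8$, the first term has drop at least 1 by (1). If $t_j<a\le t_{j+1}$, then $\Pr(r\le t_j/2)\ge1/2$, so term $j$ has drop at least 1. Thus $F$ is a potential of height $O(\log^*L)$. Theorem 3.1 gives the price. ∎

**Remark** Part (b) with $k=L$ shows that no learner avoids the factor $\log L$ of Liu and Dietterich in their unrestricted model. The other parts show that the size of the supersets does not determine their price. Intervals may contain half of all labels and cost only a constant. The supersets in (d) have at most $\log L$ labels, and their price is unbounded.

## 5. Conclusion and Future Work

We treated the superset space as a parameter of the SLL problem and showed that its worst-case cost is governed by its descent time. For spaces of bounded VC-dimension the cost is $O(\log\log L)$, exponentially smaller than in the unrestricted model, and missing attributes attain this bound.

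Our general upper and lower bounds differ by a factor $O(\log^3 2\Delta)$ at fixed $\gamma$, and we do not know whether it can be removed. The lower bound uses classes of large dimension, so the worst case at a fixed dimension remains open. Our learners enumerate messages and are not computationally efficient. It would also be useful to determine the price in the agnostic case, and for supersets that arise as labels of multi-instance bags.
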